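# Two-Sided Worst-Case Bounds for Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove matching upper and lower bounds on the log loss of Bayesian prediction with a Gaussian process prior, without assumptions on how the data arise. The regret bound of Kakade, Seeger and Foster charges every round the largest curvature of the log likelihood. We replace this constant by one weight per round. For every positive log-concave noise density, smooth or not, and every kernel matrix, the weighted log determinant gives the worst-case regret up to a factor 13 in the weights. For logistic and Poisson regression, it gives the loss on *each* sequence up to an additive constant that depends only on the kernel. In the logistic case we identify exactly the kernels for which such a constant exists. For these kernels, the Bayesian strategy is within a constant of minimax for a penalized regret.

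## 1 Introduction

In sequential prediction under the log loss, a learner sees an input $x_t\in\mathcal X$, announces a density over labels, and pays the negative logarithm of the density it assigned to the true label $y_t$. The $T$ pairs $(x_t,y_t)$ are arbitrary. An expert is a function $f$ that predicts with a fixed likelihood $P(y|f(x))$, and $L(f)$ is its cumulative loss. Our subject is the cumulative loss $L_{\rm bayes}$ of the Bayesian strategy whose prior is a Gaussian process (GP) with covariance $K$.

Extending Kakade and Ng [2004], Kakade, Seeger and Foster [2005] proved that every $f$ in the reproducing kernel Hilbert space $\mathcal H$ satisfies

$$L_{\rm bayes}\le L(f)+\tfrac12\|f\|_K^2+\tfrac12\log|\boldsymbol I+c\boldsymbol K|. \tag{1}$$

Here $\boldsymbol K$ is the kernel matrix of the inputs, and $c$ bounds the second derivative of $-\log P(y_t|u)$ in $u$. For Gaussian noise they showed that equality holds at the best $f$. Seeger et al. [2008] estimate the determinant for common kernels.

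For other likelihoods, (1) has two weaknesses. It says nothing when the curvature is unbounded, as for Laplace noise, quantile regression or Poisson regression. When it does apply, its last term cannot tell easy labels from hard ones. Later work has clarified finite-dimensional logistic regression [Foster et al., 2018, Shamir, 2020], including a margin bound for separable data [Di Gennaro et al., 2026]. To our knowledge, (1) has remained the best bound for general kernels and likelihoods.

We replace $c\boldsymbol I$ by a diagonal matrix and show that the result cannot be improved by much. Our first result characterizes the worst-case regret for every positive log-concave noise density and every input sequence. Our second extends the Gaussian equality to logistic regression, Poisson regression and similar models, with an error that does not grow with $T$. The error is governed by a sum of leave-one-out variances of the prior, and we show that this is the right quantity.

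The formula in the second result is the Laplace approximation, used for GP classification by Williams and Barber [1998]. Its error has been bounded in terms of an effective dimension [Spokoiny, 2022], and for dimensions approaching the sample size [Katsevich and Katsevich, 2026]. Those bounds need a concentrated posterior, which arbitrary sequences do not provide. Curvature-weighted design matrices also appear in stochastic bandits [Faury et al., 2020, Akhavan et al., 2025].

Several of our tools are borrowed. The upper bounds start from the variational argument behind (1), with the Gaussian family of Opper and Archambeau [2009]. The lower bounds use the geometric Brascamp–Lieb inequality of Ball [1989]. Ball [1991] combined it with the weights of Lewis [1978] to bound volumes in subspaces of $L_p$, which is the closest ancestor of our first result. Barvinok and Rudelson [2021] used it to compare the volume of a polytope with a determinant.

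Section 2 fixes notation, Section 3 states and discusses the bounds, Section 4 treats the minimax property, and Section 5 contains the proofs.

## 2 Gaussian Process Priors and Weighted Determinants

Write $\ell_t(u)=-\log P(y_t|u)$, which we assume finite and continuous. Then $L(f)=\sum_t\ell_t(f(x_t))$ and $L_{\rm bayes}=-\log E\,e^{-L(u)}$, where $u(\cdot)$ is the zero-mean GP. The *penalized regret* is

$$R=L_{\rm bayes}-\inf_{f\in\mathcal H}\left\{L(f)+\tfrac12\|f\|_K^2\right\}.$$

For convex losses, the infimum is attained at a unique maximum a posteriori (MAP) expert $\hat f$. A round with $K(x_t,x_t)=0$ costs the learner and all experts the same, so we discard such rounds.

Let $\phi_t\in\mathbb R^N$ be the coordinates of $K(\cdot,x_t)$ in an orthonormal basis of the span of these $T$ functions. Under the prior, $u(x_t)=\phi_t\cdot\eta$ with $\eta\sim\mathcal N(0,\boldsymbol I)$. For weights $w\in[0,\infty)^T$, put $\boldsymbol W={\rm diag}(w)$, $\boldsymbol H=\boldsymbol I+\sum_tw_t\phi_t\phi_t^{\rm T}$, and

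$$\Lambda(w)=\log|\boldsymbol I+\boldsymbol W\boldsymbol K|=\log|\boldsymbol H|,\qquad s_t(w)=\phi_t^{\rm T}\boldsymbol H^{-1}\phi_t,\qquad {\rm df}(w)=\sum_tw_ts_t(w).$$

Thus $s_t=\partial\Lambda/\partial w_t$ is the posterior variance at $x_t$ in a Gaussian regression with noise precisions $w$. The degrees of freedom ${\rm df}(w)={\rm tr}(\boldsymbol I-\boldsymbol H^{-1})$ are at most $\min\{N,\Lambda(w)\}$. We will use the expansion in principal minors,

$$e^{\Lambda(w)}=\sum_{S\subseteq\{1,\dots,T\}}|\boldsymbol K_S|\prod_{t\in S}w_t. \tag{2}$$

With $G$ standard normal, the *curvature at scale $s$* is

$$c_t(u,s)=\frac1s\,E\left[\ell_t(u+\sqrt sG)+\ell_t(u-\sqrt sG)-2\ell_t(u)\right].$$

We set it to $+\infty$ if the positive part is not integrable. If $\ell_t''\le c$, then $c_t(u,s)\le c$.

Finally, for a finite set $S\subseteq\mathcal X$ and $x\in S$, let $v_x(S)$ be the prior variance of $u(x)$ given the exact values of $u$ on $S\setminus\{x\}$. Define

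$$V_n=\sup_{|S|\le n}\ \sum_{x\in S}v_x(S),\qquad V=\sup_nV_n,\qquad \kappa^2=V_1=\sup_xK(x,x).$$

These depend only on $K$ and $\mathcal X$.

## 3 Matching Worst-Case Bounds

**Theorem 3.1:** *Fix any kernel and any inputs $x_1,\dots,x_T$.*

*(a) For any likelihood and labels, any $f\in\mathcal H$, and any weights with $w_t\ge c_t(f(x_t),s_t(w))$ for all $t$,*

$$L_{\rm bayes}\le L(f)+\tfrac12\|f\|_K^2+\tfrac12\log|\boldsymbol I+\boldsymbol W\boldsymbol K|.$$

*(b) Let $P(y|u)=e^{-\ell(u-y)}$ be a density on $\mathbb R$, with $\ell:\mathbb R\to\mathbb R$ convex. Put $c(s)=\sup_uc_t(u,s)$, which depends only on $\ell$ and $s$. If $c(1)=\infty$, then $\sup_{y_1,\dots,y_T}R=\infty$. Otherwise the equations*

$$w_t=c(s_t(w)),\qquad t=1,\dots,T, \tag{3}$$

*have a solution, and every solution satisfies*

$$\tfrac12\log\left|\boldsymbol I+\tfrac1{13}\boldsymbol W\boldsymbol K\right|\ \le\ \sup_{y_1,\dots,y_T}R\ \le\ \tfrac12\log|\boldsymbol I+\boldsymbol W\boldsymbol K|. \tag{4}$$

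*The lower bound holds for all positive weights with $w_t\le c(s_t(w))$ for every $t$.*

Taking $w_t=c$ in (a) gives (1). Part (a) is a short variational argument, and the substance is in (b), which shows that this argument loses little. The two sides of (4) differ by a factor of at most 13. They also differ by at most $\frac12{\rm rank}(\boldsymbol K)\log13$.

For smooth likelihoods, we can evaluate the loss on each label sequence. Let $w(f)$ have entries $\ell_t''(f(x_t))$, and define

$$A(f)=L(f)+\tfrac12\|f\|_K^2+\tfrac12\Lambda(w(f)).$$

**Theorem 3.2:** *Suppose each $\ell_t$ is $C^4$, with $\ell_t''>0$ and $|\ell_t''''|\le\beta^2\ell_t''$ for some $\beta>0$. Then, for every sequence of every length,*

$$A(\hat f)-\rho V\ \le\ L_{\rm bayes}\ \le\ \inf_{f\in\mathcal H}A(f)+\tfrac14\beta^2V, \tag{5}$$

*where $\rho=2\beta^2$. For logistic regression, and for Poisson regression with mean $e^u$, one may take $\beta=1$ and $\rho=1/12$.*

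*If $\kappa<\infty$ and ${\rm df}(w(\hat f))\le n$, then also $|L_{\rm bayes}-A(\hat f)|\le CV_n$, where $C$ depends only on $\beta$ and $\kappa$.*

The hypothesis is a fourth-order relative of the self-concordance condition of Bach [2010]. It does not cover the probit likelihood. Gaussian noise satisfies it for every $\beta>0$, so restricting $\mathcal X$ to the observed inputs and letting $\beta\to0$ recovers the equality of Kakade et al. [2005]. For logistic regression, (5) shows that no valid upper bound can beat ours by more than $V/3$ on any sequence.

The next theorem shows that $V_n$ is the true order of the error.

**Theorem 3.3:** *Consider logistic regression. If $\kappa<\infty$, the supremum of $|L_{\rm bayes}-A(\hat f)|$ over sequences with ${\rm df}(w(\hat f))\le n$ is at least $V_n/(64+72\kappa^2)$. For an arbitrary kernel, $|L_{\rm bayes}-A(\hat f)|$ is bounded over all sequences if and only if $V<\infty$.*

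### 3.1 Interpretation

Equation (3) says that round $t$ should be charged the curvature visible at the resolution $\sqrt{s_t}$ to which $u(x_t)$ can be learned. If $\ell''\le c$, then $w_t\le c$, so (4) is never worse than (1). It can be arbitrarily better. For a Huber loss with unit slope and threshold $\delta$, the constant $c=1/\delta$ diverges as $\delta\to0$, while $c(s)\le\sqrt{8/(\pi s)}$ throughout.

As an example where (1) is unavailable, take $\ell(z)=|z|^p+{\rm const}$ with $1\le p<2$. We have

$$|z+h|^p+|z-h|^p\le2(z^2+h^2)^{p/2}\le2|z|^p+2|h|^p,$$

with equality at $z=0$. Hence $c(s)=a_ps^{p/2-1}$ with $a_p=2E|G|^p$, and (3) is a regularized form of the equations of Lewis [1978]. Lemma 5.1 below, with all weights equal to $\lambda>0$, gives

$$R\le\tfrac12\log|\boldsymbol I+\lambda\boldsymbol K|+C_pT\lambda^{-p/(2-p)}. \tag{6}$$

For the reverse direction, repeat each point of a set $S$ exactly $m$ times, and take equal weights $\lambda$ with $m\lambda=(a_pm)^{2/p}$. Then $s_t\le1/(m\lambda)$, so $\lambda\le c(s_t)$. Also $|\boldsymbol K_{S'}|\ge\prod_{x\in S'}v_x(S)$ for $S'\subseteq S$. Theorem 3.1(b) and (2) therefore give

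$$\sup_yR\ge\tfrac12\sum_{x\in S}\log\left(1+\tfrac1{13}(a_pm)^{2/p}v_x(S)\right). \tag{7}$$

Theorem 3.2 describes the effect of the labels. The logistic loss has $\ell_t''\le\ell_t$, so the total weight in $\Lambda(w(f))$ is at most $L(f)$. In (1) it is always $T/4$.

### 3.2 The Parametric Case

Let $K(x,x')=\kappa^2x\cdot x'$ on the unit ball of $\mathbb R^d$. Consider first the noise $e^{-|z|^p}$, with $\kappa=1$ and $T\ge d$. Use (6) with $\lambda=(T/d)^{(2-p)/p}$, and (7) with an orthonormal basis and $m=\lfloor T/d\rfloor$. The largest $R$ over sequences of length at most $T$ is then

$$\frac dp\log\frac Td+O(d).$$

Laplace noise thus doubles the familiar coefficient $d/2$.

Points with $v_x(S)>0$ are linearly independent, so $V=d\kappa^2$. The error in (5) is therefore independent of $T$, even for separable labels or degenerate inputs. Section 5.3 shows that for $\beta=1$ the dependence on the prior scale is only logarithmic:

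$$|L_{\rm bayes}-A(\hat f)|\le d\log(1+2\kappa^2). \tag{8}$$

### 3.3 The Stationary Case

Let $\mathcal X=[0,1)^d$ and $K(x,x')=\int e^{i\xi\cdot(x-x')}\psi(\xi)\,d\xi$. Constants below depend only on $K$, $d$ and $\nu>0$.

**Proposition 3.4:** *(a) If $\psi(\xi)\le C_0|\xi|^{-2\nu-d}$, then for all finite $S$, all inputs and all weights,*

$$\sum_{x\in S}v_x(S)^{d/(2\nu)}\le C,\qquad \Lambda(w)\le C\Big(\sum_tw_t\Big)^{d/(d+2\nu)}.$$

*(b) If $\psi(\xi)\ge C_0^{-1}(1+|\xi|)^{-2\nu-d}$, then the regular grid $S$ with $n$ points has $v_x(S)\ge C^{-1}n^{-2\nu/d}$.*

The Matérn kernel of smoothness $\nu$ satisfies both hypotheses. This has three consequences.

First, for the noise $e^{-|z|^p}$, the largest $R$ over sequences of length at most $T$ has order exactly $n=T^{d/(d+p\nu)}$. Use (6) with $\lambda=(T/n)^{(2-p)/p}$, and (7) with the largest grid of at most $n$ points and $m=\lfloor T/n\rfloor$.

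Second, $V<\infty$ exactly when $\nu\ge d/2$. For sufficiency, apply (a) with $d/2$ in place of $\nu$. This also covers the squared exponential kernel, and the boundary case includes the Ornstein–Uhlenbeck process on an interval. For $\nu<d/2$, (a) with Hölder's inequality and (b) give $V_n\asymp n^{1-2\nu/d}$.

Third, for logistic regression with $\nu\ge d/2$, every $f\in\mathcal H$ satisfies

$$L_{\rm bayes}\le L(f)+\tfrac12\|f\|_K^2+C\left(1+L(f)^{d/(d+2\nu)}\right).$$

If $y_tf_0(x_t)\ge1$ for all $t$, taking $f=f_0\log T$ gives $L_{\rm bayes}\le\frac12\|f_0\|_K^2\log^2T+C$. The last term of (1) can be of order $T^{d/(d+2\nu)}$ on the same sequence.

## 4 Consequences for Minimax Procedures and MDL

Kakade et al. [2005] deduced from their equality that Bayesian Gaussian regression is minimax for the penalized regret. Theorem 3.2 extends this to logistic and Poisson regression. In both models $\ell_t''$ does not depend on $y_t$, so for fixed inputs

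$${\rm pen}(f)=\tfrac12\|f\|_K^2+\tfrac12\Lambda(w(f))$$

is a penalty on experts alone. Its second term is a regularized form of the Fisher information term in the two-part codes of Wallace and Freeman [1987]. For Gaussian noise that term is constant.

Put $M(\boldsymbol y)=\sup_fP(\boldsymbol y|f)e^{-{\rm pen}(f)}$. The regret of a joint distribution $P$ under this penalty is $\log(M(\boldsymbol y)/P(\boldsymbol y))$.

**Corollary 4.1:** *Consider logistic or Poisson regression with $V<\infty$. For every input sequence, the worst-case regret of the Bayesian strategy under* ${\rm pen}$ *exceeds the minimax value by at most $V/3$. The minimax strategy $P^*$ satisfies $|\log P_{\rm bayes}(\boldsymbol y)-\log P^*(\boldsymbol y)|\le V/3$ for all $\boldsymbol y$.*

**Proof:** By (5), $e^{-V/4}M\le P_{\rm bayes}\le e^{V/12}M$. Summing over $\boldsymbol y$ shows that $Z=\sum_{\boldsymbol y}M(\boldsymbol y)$ lies in $[e^{-V/12},e^{V/4}]$. As in Shtarkov [1987], $P^*=M/Z$ has constant regret $\log Z$, and it is minimax because any other distribution is smaller somewhere. Both claims follow. $\square$

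The strategy $P^*$ needs all the inputs and the horizon in advance. The Bayesian strategy needs neither.

## 5 Proofs

### 5.1 Two Bounds on the Marginal Likelihood

Let $\eta\sim\mathcal N(0,\boldsymbol I)$ and $h_t=\phi_t\cdot\eta$. Shifting the prior by any $\theta\in\mathbb R^N$ gives

$$e^{-L_{\rm bayes}}=e^{-|\theta|^2/2}\,E\exp\Big(-\theta\cdot\eta-\sum_t\ell_t(\phi_t\cdot\theta+h_t)\Big). \tag{9}$$

**Lemma 5.1:** *For all $f\in\mathcal H$ and all weights $w$, with $s_t=s_t(w)$,*

$$L_{\rm bayes}\le L(f)+\tfrac12\|f\|_K^2+\tfrac12\Lambda(w)+\tfrac12\sum_ts_t\big(c_t(f(x_t),s_t)-w_t\big),$$

*provided no term of the sum is $+\infty$.*

**Proof:** Let $\theta$ represent the projection of $f$ on the span of the $K(\cdot,x_t)$. Then $\phi_t\cdot\theta=f(x_t)$ and $|\theta|\le\|f\|_K$. Put $\delta_t(h)=\ell_t(f(x_t)+h)+\ell_t(f(x_t)-h)-2\ell_t(f(x_t))$. Average the integrand of (9) at $\eta$ and $-\eta$, and bound the arithmetic mean below by the geometric mean. This gives

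$$e^{-L_{\rm bayes}}\ge e^{-L(f)-\|f\|_K^2/2}\,E\exp\Big(-\tfrac12\sum_t\delta_t(h_t)\Big). \tag{10}$$

The expectation equals $e^{-\Lambda(w)/2}E_w\exp\big(\frac12\sum_t(w_th_t^2-\delta_t(h_t))\big)$, where $\eta\sim\mathcal N(0,\boldsymbol H^{-1})$ under $E_w$. Under this law $h_t\sim\mathcal N(0,s_t)$, and Jensen's inequality finishes the proof. $\square$

We use the following form of the Brascamp–Lieb inequality [Ball, 1989]. Let $e_j$ be unit vectors in $\mathbb R^N$, and let $q_j>0$ satisfy $\sum_jq_je_je_j^{\rm T}=\boldsymbol I$. Then all integrable $F_j:\mathbb R\to[0,\infty)$ satisfy

$$\int_{\mathbb R^N}\prod_jF_j(e_j\cdot z)^{q_j}\,dz\le\prod_j\Big(\int_{\mathbb R}F_j\Big)^{q_j}. \tag{11}$$

**Lemma 5.2:** *Let the $\ell_t$ be convex. Suppose $\theta=-\sum_tg_t\phi_t$, where $g_t$ is a subgradient of $\ell_t$ at $u_t=\phi_t\cdot\theta$. Put $B_t(h)=\ell_t(u_t+h)-\ell_t(u_t)-g_th$. Then for all positive weights $w$, with $s_t=s_t(w)$,*

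$$R\ge\tfrac12\Lambda(w)-\sum_tw_ts_t\log I_t,\qquad I_t=\frac1{\sqrt{2\pi s_t}}\int e^{-B_t(h)/(w_ts_t)}\,dh.$$

**Proof:** We may assume that every $I_t$ is finite. The hypothesis on $\theta$ is the optimality condition for the MAP expert, so (9) gives $e^{-R}=E\exp(-\sum_tB_t(h_t))$. Substitute $\eta=\boldsymbol H^{-1/2}z$, and define the unit vectors $e_t=\boldsymbol H^{-1/2}\phi_t/\sqrt{s_t}$. Then

$$e^{-R}=e^{-\Lambda(w)/2}(2\pi)^{-N/2}\int\exp\Big(-\tfrac12z^{\rm T}\boldsymbol H^{-1}z-\sum_tB_t(\sqrt{s_t}\,e_t\cdot z)\Big)dz.$$

With $q_t=w_ts_t$, the definition of $\boldsymbol H$ reads $\boldsymbol H^{-1}+\sum_tq_te_te_t^{\rm T}=\boldsymbol I$. Apply (11) to the following two families together:

- the vectors $e_t$, with exponents $q_t$ and functions $F_t(\zeta)=(2\pi)^{-1/2}e^{-B_t(\sqrt{s_t}\zeta)/q_t}$;
- an orthonormal eigenbasis of $\boldsymbol H^{-1}$, with the eigenvalues as exponents and the standard normal density as every function.

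The exponents sum to $N$, which accounts for the factor $(2\pi)^{-N/2}$. Since $\int F_t=I_t$, we obtain $e^{-R}\le e^{-\Lambda(w)/2}\prod_tI_t^{q_t}$. $\square$

### 5.2 Proof of Theorem 3.1

Lemma 5.1 gives (a), and hence the upper bound in (4).

*Existence of a solution.* Put $\Omega(s)=sc(s)/2=\sup_zE[\ell(z+\sqrt sG)-\ell(z)]$. As a function of $\sqrt s$, it is convex and vanishes at zero, so $\sqrt s\,c(s)$ is nondecreasing. Adding independent Gaussians shows that $\Omega(s+s')\le\Omega(s)+\Omega(s')$. Thus $c$ is either infinite on all of $(0,\infty)$, or finite and continuous there. It is positive because $\ell$ is not affine.

Suppose $c$ is finite. On the box $[0,b]^T$ we have $\boldsymbol K_{tt}/(1+b\,{\rm tr}\boldsymbol K)\le s_t(w)\le\boldsymbol K_{tt}$. Hence

$$c(s_t(w))\le c(\boldsymbol K_{tt})\sqrt{1+b\,{\rm tr}\boldsymbol K}\le b$$

once $b$ is large. Brouwer's theorem gives a solution of (3).

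*Choice of labels.* Let $w$ be positive with $w_t\le c(s_t)$, where $s_t=s_t(w)$, and write $\sigma_t=\sqrt{s_t}$. Let $\mu$ be the second derivative of $\ell$, as a measure, and let $\tau(x)=E(G-x)_+$. Since $\ell(z+h)+\ell(z-h)-2\ell(z)=\int(|h|-|v-z|)_+\,\mu(dv)$,

$$E[\ell(z+\sigma G)-\ell(z)]=\sigma\int\tau(|v-z|/\sigma)\,\mu(dv).$$

The function $\tau$ is decreasing, and $\sum_{j\ge0}\tau(j)=0.3989\ldots+0.0833\ldots+0.0084\ldots+\cdots<0.495$. Covering the line by the intervals $[z+j\sigma,z+(j+1)\sigma]$ gives

$$\Omega(\sigma^2)\le0.99\,\sigma\sup_J\mu(J),$$

where $J$ ranges over closed intervals of length $\sigma$. Now $\Omega(s_t)\ge w_ts_t/2$, so there is a closed interval $J_t$ of length $\sigma_t$ with $\mu(J_t)\ge w_t\sigma_t/2$.

Let $g_t$ be the average of the left derivative of $\ell$ at the left end of $J_t$ and the right derivative at its right end. These derivatives differ by $\mu(J_t)$, and $g_t$ is a subgradient of $\ell$ at some $z_t\in J_t$. Define

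$$\theta=-\sum_tg_t\phi_t,\qquad y_t=\phi_t\cdot\theta-z_t.$$

These labels satisfy the hypothesis of Lemma 5.2. The function $B_t$ is nonnegative, and it grows at rate at least $\mu(J_t)/2$ as $z_t+h$ moves away from $J_t$ on either side. Therefore

$$B_t(h)\ge\tfrac14w_t\sigma_t\,{\rm dist}(z_t+h,J_t).$$

*The lower bound.* Apply Lemma 5.2 with the weights $w/13$. Put $s_t'=s_t(w/13)$ and $r_t=\sqrt{s_t'/s_t}$. Dividing the weights by 13 turns $\boldsymbol H$ into a matrix between $\boldsymbol H/13$ and $\boldsymbol H$, so $1\le r_t\le\sqrt{13}$. Thus

$$I_t\le\frac1{\sqrt{2\pi s_t'}}\Big(\sigma_t+\frac{8s_t'}{13\sigma_t}\Big)=\frac1{\sqrt{2\pi}}\Big(\frac1{r_t}+\frac{8r_t}{13}\Big)\le\frac9{\sqrt{26\pi}}<1.$$

Here we bounded a convex function of $r_t$ by its values at the endpoints. It follows that $R\ge\frac12\Lambda(w/13)$. If $c$ is infinite, this holds for all positive $w$, so $\sup_yR=\infty$. $\square$

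### 5.3 Proof of Theorem 3.2

Both errors in (5) will be bounded through $Q(w)=\sum_tw_ts_t(w)^2$. The next lemma removes the dependence on the sequence.

**Lemma 5.3:** *For all inputs, all weights and all $n\ge1$, we have $Q(w)\le V$ and $Q(w)\le(1+{\rm df}(w)/n)V_n$.*

**Proof:** Draw $S\subseteq\{1,\dots,T\}$ with probability $\Pi(S)$ proportional to its term in (2). This is a determinantal point process (see Kulesza and Taskar [2012]). Differentiating (2) gives $\Pr(t\in S)=w_ts_t$, so $E|S|={\rm df}(w)$.

If $\Pi(S)>0$, the inputs indexed by $S$ are distinct, and their leave-one-out variances are $v_t(S)=|\boldsymbol K_S|/|\boldsymbol K_{S\setminus t}|$. Hence $\Pi(S)/v_t(S)=w_t\Pi(S\setminus t)$. Summing over such $S$ containing $t$ gives

$$E\big[1_{t\in S}/v_t(S)\big]\le w_t. \tag{12}$$

By Cauchy–Schwarz, $(w_ts_t)^2\le w_tE[1_{t\in S}v_t(S)]$. Therefore $Q(w)\le E\sum_{t\in S}v_t(S)\le EV_{|S|}\le V$.

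Deleting points can only increase the remaining leave-one-out variances. Keeping the $n$ points with the largest variances shows that $V_m\le(m/n)V_n$ for $m\ge n$. So $V_{|S|}\le(1+|S|/n)V_n$, and we take expectations. $\square$

We next record two consequences of the hypothesis on the loss. For $\gamma=\ell_t''$, variation of constants gives

$$\gamma(u+h)-\gamma(u)\cosh\beta h-\gamma'(u)\frac{\sinh\beta h}\beta=\int_0^h\frac{\sinh\beta(h-v)}\beta(\gamma''-\beta^2\gamma)(u+v)\,dv\le0$$

for all real $h$. Since $\gamma>0$, letting $h\to\pm\infty$ shows that $|\ell_t'''|\le\beta\ell_t''$. Adding the inequalities at $\pm h$ and integrating twice bounds $\ell_t(u+h)+\ell_t(u-h)-2\ell_t(u)$ by $2\gamma(u)(\cosh\beta h-1)/\beta^2$. Therefore

$$c_t(u,s)\le\ell_t''(u)\,\frac{e^{\beta^2s/2}-1}{\beta^2s/2}\le\ell_t''(u)\,e^{\beta^2s/2}. \tag{13}$$

**Lemma 5.4:** *Under the hypothesis of Theorem 3.2, take $w=w(\hat f)$ in Lemma 5.2. Then $I_t\le1+2\beta^2s_t$. For logistic and Poisson regression, also $I_t\le e^{s_t/12}$.*

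**Proof:** Put $F(u)=\beta^2B_t(u/\beta)/w_t$ and $s=\beta^2s_t$. Then $I_t=(2\pi s)^{-1/2}\int e^{-F/s}$. We have $F(0)=F'(0)=0$, $F''(0)=1$, and $|F'''|,|F''''|\le F''$. For $z>0$, write $\{F\le z^2/2\}=[m-r,m+r]$. We claim that

$$r\le z+\tfrac23z^3. \tag{14}$$

From $e^{-|u|}\le F''(u)\le e^{|u|}$ we get $e^{-x}-1+x\le F(u)\le e^x-1-x$, where $x=|u|$. We combine this with the elementary inequalities

$$e^{-x}-1+x\ge\frac{x^2}{2+x},\qquad\Big(1-\frac x3\Big)(e^x-1-x)\le\frac{x^2}2.$$

At either endpoint of the interval they give $2x^2\le z^2(2+x)$ and $x^2\ge z^2(1-x/3)$, so $z-z^2/6\le x\le z+z^2/2$. Thus $r\le z+z^2/2$ and $|m|\le z^2/3$. This proves (14) for $z\ge3/4$.

Since $F''''+F''\ge0$, the function $F''+F$ is convex. So $F''(u)\ge1+F'''(0)u-z^2/2$ on the interval, and

$$z^2\ge F(m+r)+F(m-r)-2F(m)=\int_{-r}^r(r-|v|)F''(m+v)\,dv\ge r^2\Big(1-\frac56z^2\Big).$$

The function $(1-5z^2/6)^{-1/2}$ is convex in $z^2$. It equals 1 at $z=0$ and $\sqrt{32/17}<11/8$ at $z=3/4$. So it is at most $1+\frac23z^2$ in between, which completes (14). Integrating over level sets,

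$$\int e^{-F/s}\le\int_0^\infty2\Big(z+\frac23z^3\Big)\frac zs\,e^{-z^2/(2s)}\,dz=\sqrt{2\pi s}\,(1+2s).$$

For the two special cases, we use Stirling's formula $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\varepsilon(x)}$, where $0<\varepsilon(x)<1/(12x)$ for all $x>0$.

In Poisson regression, $\ell_t''''=\ell_t''$ and $B_t(h)=w_t(e^h-1-h)$. With $k=1/s_t$, the integral in $I_t$ equals $e^kk^{-k}\Gamma(k)$. Thus $\log I_t=\varepsilon(k)\le s_t/12$.

In logistic regression, put $a=(1+e^{-u})^{-1}$ and $b=1-a$. Then $\ell_t''=ab$ and $\ell_t''''=ab(1-6ab)$, so $\beta=1$ is admissible. At $u=u_t$ we have $B_t(h)=\log(b+ae^h)-ah$. Let $k=1/(ab\,s_t)$. The substitution $\zeta=ae^h/(b+ae^h)$ gives

$$\int e^{-kB_t}=a^{-ka}b^{-kb}\,\frac{\Gamma(ka)\Gamma(kb)}{\Gamma(k)}.$$

Thus $\log I_t=\varepsilon(ka)+\varepsilon(kb)-\varepsilon(k)\le1/(12kab)=s_t/12$. $\square$

*The lower bound.* Lemmas 5.2 and 5.4 give

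$$L_{\rm bayes}\ge A(\hat f)-\rho\,Q(w(\hat f)). \tag{15}$$

*The upper bound.* Fix $f\in\mathcal H$ and let $w=w(f)$. Brouwer's theorem on the box $\prod_t[w_t,w_te^{\beta^2\boldsymbol K_{tt}/2}]$ gives weights $\tilde w$ with

$$\tilde w_t=w_t\exp\big(\beta^2s_t(\tilde w)/2\big).$$

By (13), Theorem 3.1(a) applies to $\tilde w$. By (2), $\Lambda$ is a convex function of the logarithms of the weights, with partial derivatives $w_ts_t(w)$. Its tangent plane at $\tilde w$ gives

$$\Lambda(\tilde w)-\Lambda(w)\le\sum_t\tilde w_ts_t(\tilde w)\log\frac{\tilde w_t}{w_t}=\frac{\beta^2}2Q(\tilde w).$$

Hence

$$L_{\rm bayes}\le A(f)+\tfrac14\beta^2Q(\tilde w). \tag{16}$$

Lemma 5.3 turns (15) and (16) into (5). Since $\tilde w\le e^{\beta^2\kappa^2/2}w$ and $s_t(\tilde w)\le s_t(w)$, we have ${\rm df}(\tilde w)\le e^{\beta^2\kappa^2/2}{\rm df}(w)$. The second part of Lemma 5.3, with $f=\hat f$, then gives the bound $CV_n$. $\square$

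*Proof of (8).* Here ${\rm df}\le N\le d$ and $s_t\le\kappa^2$, so Lemmas 5.2 and 5.4 give $L_{\rm bayes}\ge A(\hat f)-d\log(1+2\kappa^2)$. For the other direction, let $\lambda=1+\kappa^2$. The density of $\mathcal N(0,\boldsymbol I)$ is at least $\lambda^{-d/2}$ times that of $\mathcal N(0,\boldsymbol I/\lambda)$. At a cost of $\frac d2\log\lambda$, we may therefore replace $K$ by $K/\lambda$ in the expectation in (10). This decreases $\Lambda$ and divides $V$ by $\lambda$. The proof of (16) now gives

$$L_{\rm bayes}-A(f)\le\frac d2\log\lambda+\frac{d\kappa^2}{4\lambda}\le d\log(1+\kappa^2).\qquad\square$$

### 5.4 Proof of Theorem 3.3

Take $S$ with $|S|\le n$, and write $v_x=v_x(S)$. Deleting the points with $v_x=0$ does not decrease $\sum_xv_x$, so assume there are none. Present each $x\in S$ exactly $m_x=\lceil2/v_x\rceil$ times with each of the two labels. Then $\hat f=0$, all the weights $w_t(\hat f)$ equal $1/4$, and ${\rm df}\le n$. Lemma 5.1 gives

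$$A(\hat f)-L_{\rm bayes}\ge\sum_tE\chi(\sqrt{s_t}G),\qquad\chi(h)=\frac{h^2}8-\log\cosh\frac h2.$$

Since $\chi''(h)=\frac14\tanh^2(h/2)\ge h^2/(4(4+h^2))$, we have $\chi(h)\ge h^4/(48(4+h^2))$. For $h\sim\mathcal N(0,s)$, Cauchy–Schwarz gives

$$E\chi(h)\ge\frac{(Eh^4)^2}{48\,E[h^4(4+h^2)]}=\frac{s^2}{16(4+5s)},$$

which is increasing in $s$.

Revealing $u$ exactly on $S\setminus\{x\}$ can only decrease the posterior variance at $x$. So each of the $2m_x$ rounds with input $x$ has $s_t\ge(1/v_x+m_x/2)^{-1}\ge1/m_x$. Together, these rounds contribute at least

$$\frac1{8(4m_x+5)}\ge\frac{v_x}{64+72v_x}\ge\frac{v_x}{64+72\kappa^2}.$$

Summing over $x$ proves the first claim. With Theorem 3.2, it also proves the second claim when $\kappa<\infty$.

If $\kappa=\infty$, then $V=\infty$, and we must show that the error is unbounded. Take one round, with label 1 and $k=K(x_1,x_1)\to\infty$. By symmetry, $L_{\rm bayes}=\log2$. The value $u=\hat f(x_1)$ solves $u=k/(1+e^u)$, so $u\to\infty$ and $k\ell_1''(u)=u/(1+e^{-u})\to\infty$. Hence $A(\hat f)\ge\frac12\log(1+k\ell_1''(u))\to\infty$. $\square$

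### 5.5 Proof of Proposition 3.4

*Part (a).* We combine local polynomial reproduction (see Wendland [2005]) with a packing argument that allows arbitrary point sets. Let $\mathcal P$ be the polynomials of degree at most $m=\lfloor\nu\rfloor$, and let $D=\dim\mathcal P$. All cubes are half-open dyadic subcubes of $\mathcal X$. Call $x\in S\cap U$ *redundant* in the cube $U$ if there are coefficients with $\sum_z|a_z|\le D+1$ such that

$$P(x)=\sum_{z\in(S\cap U)\setminus\{x\}}a_zP(z)\quad\text{for all }P\in\mathcal P.$$

We need three facts.

(i) *If $x$ is redundant in $U$, then $v_x(S)^{d/(2\nu)}\le C\,{\rm vol}(U)$.* Let $r$ be the side of $U$, and let $\mu=\delta_x-\sum_za_z\delta_z$. Since $\mu$ annihilates $\mathcal P$, Taylor's theorem gives $|\hat\mu(\xi)|\le C\min\{1,(r|\xi|)^{m+1}\}$. As $0<\nu<m+1$,

$$v_x(S)\le{\rm Var}\int u\,d\mu=\int|\hat\mu|^2\psi\le Cr^{2\nu}.$$

(ii) *In any cube, at most $D$ points are not redundant.* Among the evaluation functionals on $\mathcal P$ at points of $S\cap U$, choose a basis of their span with maximal volume. By Cramer's rule, every other such functional has coefficients in $[-1,1]$ in this basis.

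(iii) *There is $k=k(d,m)$ such that, if $S$ meets all subcubes $k$ generations below $U$, then every $x\in S\cap U$ is redundant in $U$.* By equivalence of norms on $\mathcal P$ and scaling, choose $k$ so that every $P\in\mathcal P$ oscillates by at most $\frac12\sup_U|P|$ on each subcube $k-1$ generations below $U$. Each such subcube contains at least two points of $S$, and hence one other than $x$. So $|P(x)|\le2\max_{z\in(S\cap U)\setminus\{x\}}|P(z)|$. The Hahn–Banach theorem gives coefficients with $\sum_z|a_z|\le2$.

By (ii), at most $D$ points are not redundant in $\mathcal X$, and each has $v_x(S)\le\kappa^2$. For every other $x$, let $U_x$ be the largest cube containing $x$ in which $x$ is not redundant. It exists because a point alone in a cube is not redundant. Applying (i) to the parent of $U_x$ gives $v_x(S)^{d/(2\nu)}\le C\,{\rm vol}(U_x)$.

By (iii), some subcube $k$ generations below $U_x$ misses $S$. Let $E_x$ be the largest cube that contains this subcube and misses $S$. Since $U_x$ meets $S$, the cube $E_x$ lies between 1 and $k$ generations below $U_x$. Distinct maximal empty cubes are disjoint. Each arises from at most $k$ cubes $U_x$, and by (ii) each of these arises from at most $D$ points. Therefore $\sum_x{\rm vol}(U_x)\le Dk2^{kd}$, which proves the first inequality.

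Now put $\alpha=d/(d+2\nu)$, and let $S$ be the random set of Lemma 5.3. Hölder's inequality gives

$$|S|\le\Big(\sum_{t\in S}\frac1{v_t(S)}\Big)^\alpha\Big(\sum_{t\in S}v_t(S)^{d/(2\nu)}\Big)^{1-\alpha}.$$

The second factor is bounded. By (12) and Jensen's inequality, ${\rm df}(w)=E|S|\le C(\sum_tw_t)^\alpha$. The second inequality follows from $\Lambda(w)=\int_0^1{\rm df}(\lambda w)\,d\lambda/\lambda$.

*Part (b).* This is a standard argument (see Karvonen [2022]). Let $r=n^{-1/d}$. Let $g$ be smooth and supported in the open unit ball, with $g(0)=1$, and put $g_r(z)=g((z-x)/r)$. Every measure $\mu=\delta_x-\sum_{z\in S\setminus\{x\}}a_z\delta_z$ has $\int g_r\,d\mu=1$. Fourier inversion and Cauchy–Schwarz give

$$1\le C\int\frac{|\hat g_r|^2}\psi\int|\hat\mu|^2\psi\le C'r^{-2\nu}\,{\rm Var}\int u\,d\mu.$$

Minimizing over the coefficients gives $v_x(S)\ge r^{2\nu}/C'$. $\square$
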